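# Order-Optimal Data-Driven Reachability Analysis of Linear Systems under Random Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix zonotope method of Alanwar, Koch, Allgöwer and Johansson encloses the reachable sets of an unknown linear system, but its enclosures can stay loose however much data is collected. We give a zonotope recursion, evaluated by linear programming, that has the same guarantee under the same hypotheses and also certifies its own conservatism. We then determine how small the conservatism can be. Suppose that the data are $T$ transitions from trajectories of length $L\ge 2n$, where $n$ is the state dimension. Suppose also that the inputs are independent, bounded, centered and nondegenerate, and that the noise is uniform on a centered full-dimensional zonotope. For every system of spectral radius at most one, our enclosures over $N$ steps have, with high probability, relative error

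$$O\Big(\tfrac1T\big[\sqrt N+\sqrt L\,(N/L)^n\big]\Big)$$

whenever this quantity is small. The constant depends on the dimension but not on the system matrices. No guaranteed method has a better worst-case order, already for a zero initial state and a symmetric input set. At a fixed small error, one trajectory of length $T$ therefore certifies $\Theta(T^{1+1/(2n)})$ steps in the worst case. We also treat other noise laws, infinite horizons for stable systems, and unstable systems observed along sufficiently many trajectories with $L\ge2N$.

**Keywords:** Reachability analysis, data-driven methods, zonotope, sample complexity.

## 1 Introduction

A safety proof by reachability analysis needs a set that contains every state the system can attain and is small enough to miss the unsafe region. When the system is known only through noisy trajectories, the first requirement forces the set to cover every model that explains the data. This paper asks how well the second requirement can then be met.

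Alanwar et al. (2021) enclose the data-consistent models in a matrix zonotope and prove that propagating it over-approximates the reachable sets. Several later works reduce the conservatism or the cost. Alanwar et al. (2023) describe the consistent models exactly by a constrained matrix zonotope. Zhang et al. (2025, 2026) multiply sets exactly with constrained polynomial zonotopes, whose generator count grows exponentially with the horizon. Xie et al. (2026a) over-approximate the constrained coefficient set by a zonotope, and Xie et al. (2026b) optimize the inputs and the right inverse of the data matrix. To our knowledge, this line of work gives neither a rate at which the computed sets approach the true ones nor a limit on what a guaranteed method can achieve.

Rates are known for the set of consistent *parameters*. Li et al. (2024) and Xu and Li (2024) bound its diameter. Zeng et al. (2025) show that order $1/T$ is optimal for stable systems, and Yi et al. (2026) allow polynomially growing states. Lauricella and Fagiano (2020) derive guaranteed simulation error bounds from such sets. Converting a diameter bound into a bound on reachable sets introduces powers of the unknown state matrix, so the result depends on the system and does not identify the correct dependence on the horizon. The interplay of the number and length of trajectories has been studied for least-squares prediction by Tu et al. (2022).

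We absorb the model error into the noise set, a familiar device in robust control. We then compare the states that the system *can* reach with those that it *typically* visits. The comparison uses the interpolation argument behind Turán's power sum inequality (Turán, 1984); see Ghai et al. (2020) for a related use of the Cayley–Hamilton theorem. The probabilistic step combines the block small-ball method of Simchowitz et al. (2018), the boundary-visit argument of Li et al. (2024), and the support-constraint argument of Calafiore and Campi (2006). The contributions are the following.

- Under the hypotheses of Alanwar et al. (2021, Theorem 2), we compute enclosures with as many generators as the model-based zonotopes, together with a certificate of their conservatism (Theorem 1).
- For random inputs and random noise with mass near the facets of its bound, we bound this certificate independently of the system matrices. This covers all systems of spectral radius at most one. With enough trajectories and $N\le L/2$, it covers all systems (Theorem 2).
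- For a zero initial state and a symmetric input set, we prove lower bounds of the same order in fixed dimension for every guaranteed method. For sufficiently long trajectories and horizons, they match for each individual stable system (Theorem 3 and Corollary 1).

Section 2 states the problem. Sections 3 and 4 treat arbitrary and random noise. Section 5 proves the lower bounds, Section 6 compares the bounds, and Section 7 concludes.

## 2 Preliminaries and Problem Statement

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $G^\dagger$ for the pseudoinverse and $\operatorname{spr}(A)$ for the spectral radius. Sums of sets are Minkowski sums, and sums over $j<k$ start at $j=0$.

**Definition 1 (Zonotope).** The zonotope with center $c$ and generator matrix $G$ is $\langle c,G\rangle=\{c+G\beta:\|\beta\|_\infty\le1\}$.

The unknown system is

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal Z_w=c_w+\mathcal W. \tag{1}$$

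Here $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ with $m\ge1$, and $\mathcal W=\langle0,G\rangle$ has $\gamma$ generators. Put $d=n+m$ and $M_\star=[A\ B]$.

The data consist of $K$ trajectories with $T$ transitions in total. We list the transitions trajectory by trajectory as $x_t^+=M_\star z_t+w_t$, where $z_t\in\mathbb R^d$ stacks state and input. Let $Z=[z_1\dots z_T]$ and $X_+=[x_1^+\dots x_T^+]$. The set of consistent models is

$$\mathcal N=\{M\in\mathbb R^{n\times d}:\ x_t^+-Mz_t\in\mathcal Z_w\text{ for all }t\}.$$

**Definition 2 (Reachable sets).** Given zonotopes $\mathcal X_0$ and $\mathcal U_k$, a model $M$ and $\varepsilon\ge-1$, let

$$\mathcal R_0^\varepsilon(M)=\mathcal X_0,\qquad \mathcal R_{k+1}^\varepsilon(M)=M(\mathcal R_k^\varepsilon(M)\times\mathcal U_k)+c_w+(1+\varepsilon)\mathcal W.$$

We omit $\varepsilon$ when it is zero and $M$ when it is $M_\star$.

**Definition 3 (Conservatism).** A method with horizon $N\ge1$ is *guaranteed* if its outputs satisfy $\hat{\mathcal R}_k\supseteq\mathcal R_k(M)$ for all data, all $M\in\mathcal N$ and all $k\le N$. Its *conservatism* is

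$$\operatorname{con}_N=\inf\{\varepsilon\ge0:\ \hat{\mathcal R}_k\subseteq\mathcal R_k^\varepsilon\text{ for all }k\le N\}.$$

Any $M\in\mathcal N$ could have generated the data. Hence a method that is correct for all systems and all admissible noise sequences must be guaranteed. Methods that need a rank condition are understood to return $\mathbb R^n$ when it fails.

Conservatism controls the relative error. If $c_k$ is the center of $\mathcal R_k$ and $\varepsilon\ge0$, then

$$\mathcal R_k^\varepsilon=\mathcal R_k+\varepsilon\sum_{j<k}A^j\mathcal W\subseteq c_k+(1+\varepsilon)(\mathcal R_k-c_k).$$

Our goal is a guaranteed method with the smallest possible conservatism.

## 3 Reachability Analysis for Arbitrary Bounded Noise

Let $\mathcal M_w$ be the set of $n\times T$ matrices with columns in $\mathcal Z_w$, and let $ZH=I$. Theorem 2 of Alanwar et al. (2021) shows that the recursion

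$$\hat{\mathcal R}_0=\mathcal X_0,\qquad\hat{\mathcal R}_{k+1}=(X_+-\mathcal M_w)H(\hat{\mathcal R}_k\times\mathcal U_k)+\mathcal Z_w \tag{2}$$

is guaranteed. We first show that more data or a better right inverse need not make it tight.

**Proposition 1.** *Suppose that $m<n$, $\mathcal W$ has nonempty interior, $\mathcal X_0=\{x_0\}$, and $\mathcal U_0$ contains the recorded inputs. Then (2) has $\operatorname{con}_1\ge1$ for every system, every data set and every right inverse $H$.*

**Proof.** For fixed $z$, the set $(X_+-\mathcal M_w)Hz+\mathcal Z_w$ is a translate of $(1+\|Hz\|_1)\mathcal W$. Take $z=(x_0,u)$, where $u$ has maximal norm in $\mathcal U_0$. Since $Z$ has full row rank, $u\ne0$. The identity $z=ZHz$ expresses $u$ as a combination of the recorded inputs with coefficients $Hz$, so $\|Hz\|_1\ge1$. Thus $\hat{\mathcal R}_1$ contains a translate of $2\mathcal W$. In a direction $y\neq0$ with $y^\top B=0$, the width of $\mathcal R_1^\varepsilon$ is $1+\varepsilon$ times that of $\mathcal W$. Hence $\hat{\mathcal R}_1\subseteq\mathcal R_1^\varepsilon$ forces $\varepsilon\ge1$. ∎

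To remove this obstruction, pick any $\hat M\in\mathcal N$ and define

$$\nu(z)=\max_{M\in\mathcal N}\|G^\dagger(M-\hat M)z\|_\infty.$$

For a zonotope $\mathcal Y$ with center $c$ and generators $g_i$, put $\nu(\mathcal Y)=\nu(c)+\sum_i\nu(g_i)$. Starting from $\hat{\mathcal R}_0=\mathcal X_0$, compute

$$\rho_k=\nu(\hat{\mathcal R}_k\times\mathcal U_k),\qquad \hat{\mathcal R}_{k+1}=\hat M(\hat{\mathcal R}_k\times\mathcal U_k)+c_w+(1+\rho_k)\mathcal W. \tag{3}$$

The set $\mathcal N$ is described by the linear constraints $x_t^+-Mz_t=c_w+G\beta_t$, $\|\beta_t\|_\infty\le1$. So $\hat M$ costs one linear program and each value $\nu(z)$ costs $2\gamma$. Each step of (3) adds only the generators of $\mathcal U_k$ and $\mathcal W$, as in model-based analysis. Thus $N$ steps need polynomially many linear programs.

**Theorem 1.** *Let $Z$ have full row rank, and let $\rho\ge0$ satisfy $\rho_j\le\rho$ for all $j<k$. Then the sets (3) satisfy*

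$$\mathcal R_k(M)\subseteq\hat{\mathcal R}_k\subseteq\mathcal R_k^{2\rho}(M)\qquad\text{for every }M\in\mathcal N.$$

*In particular, (3) is guaranteed and $\operatorname{con}_N\le2\sup_{k<N}\rho_k$.*

**Proof.** For $M\in\mathcal N$ we have $(M-\hat M)z_t\in2\mathcal W$, and the $z_t$ span $\mathbb R^d$. Hence $\nu$ is a finite seminorm, and the range of $M-\hat M$ lies in that of $G$. It follows that

$$(M-\hat M)z=GG^\dagger(M-\hat M)z\in\nu(z)\mathcal W.$$

For $z\in\hat{\mathcal R}_j\times\mathcal U_j$, the triangle inequality gives $\nu(z)\le\rho_j$. Since $\mathcal W$ is convex and symmetric,

$$Mz+\mathcal W\subseteq\hat Mz+(1+\rho_j)\mathcal W\subseteq Mz+(1+2\rho_j)\mathcal W.$$

Both inclusions of the theorem follow by induction on $j$. ∎

**Remark 1.** After parallel generators are merged, the usual zonotope evaluation of (2) also has the form (3). Its nominal model is the center of the matrix zonotope, and its seminorm is $\|Hz\|_1$. We do not claim that (3) is the smaller set for every data set. The two can be intersected, which preserves all upper bounds in this paper.

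## 4 Reachability Analysis for Random Noise

Theorem 1 holds for every noise sequence. Randomness is used only to show that the numbers $\rho_k$ are small.

When $\mathcal W$ is full-dimensional, write $\mathcal W=\{w:a^\top w\le1\text{ for all }a\in\mathcal A\}$, where $\mathcal A=-\mathcal A$ is the set of its facet normals. Since $\mathcal W$ is a zonotope, $|\mathcal A|\le2\binom{\gamma}{n-1}\le2^{\gamma+1}$.

**Assumption 1.** Each trajectory has $L\ge2n$ transitions, so $T=KL$, and starts in $\mathcal X_0$. The noise center is $c_w=0$. In addition:

1. All initial states, inputs and noise vectors are independent. The inputs share one law and the noise vectors share one law. These have mean zero and covariances $\Sigma_u,\Sigma_w\succ0$.
2. For some $\sigma\ge2$, we have $\|\Sigma_w^{-1/2}x\|\le\sigma$ on $\mathcal X_0\cup\mathcal W$. We also have $\|\Sigma_u^{-1/2}u\|\le\sigma$ on every $\mathcal U_k$ and on the support of the input law.
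3. For some $\alpha\ge1$ and $\kappa\in(0,1]$, we have $\mathbb P(a^\top w>1-s)\ge\kappa s^\alpha$ for all $a\in\mathcal A$ and $0<s\le1$.

None of these conditions involves $A$ or $B$. Uniform noise on a full-dimensional zonotope has $\alpha=1$, and on a box one may take $\kappa=1/2$. The recursion (3) does not use $\sigma$, $\alpha$ or $\kappa$.

Fix $\delta\in(0,1)$ and put

$$D=d+\gamma+\sigma+1/\kappa+\ln(1/\delta),\qquad p=\frac1{16\sigma^2},\qquad b=\lceil c_0D^5\rceil,$$

where $c_0$ is a sufficiently large absolute constant. We consider two settings.

- **(S)** $\operatorname{spr}(A)\le1-1/\tau$ for some $\tau\in[1,\infty]$, and $K\ge1$ is arbitrary. The effective horizon $\bar N=\min\{N,\tau\}$ is finite; $N=\infty$ is allowed if $\tau<\infty$.
- **(G)** $A$ is arbitrary, $N\le L/2$ and $K\ge b$.

Let $F=[\Sigma_w^{1/2}\ \ B\Sigma_u^{1/2}]$. For $y\in\mathbb R^n$ put $f_j=\|F^\top(A^\top)^jy\|$. In direction $y$, sums of $f_j^2$ measure the variance of the data, while sums of $f_j$ measure the extent of the reachable set. The first lemma compares the two.

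**Lemma 1.** *In setting (S), let $\ell=nh$ for an integer $h\ge1$, and suppose that $\sum_{j<\ell}f_j^2\le1$. Then*

$$\Big(\sum_{j<J}f_j^2\Big)^{1/2}\le(11J/\ell)^n\quad\text{for all integers }J\ge\ell, \tag{4}$$

$$\sum_{j<N}f_j\le4n\sqrt{\bar N}+2\sqrt\ell\,(33n^2\bar N/\ell)^n. \tag{5}$$

**Proof.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A^h$ lie in the closed unit disc. Newton interpolation at these points and the Cayley–Hamilton theorem give

$$A^{hq}=\sum_{i<n}s_{q,i}\prod_{l=1}^{i}(A^h-\lambda_lI).$$

Here $s_{q,i}$ is the sum of the $\binom qi$ monomials of degree $q-i$ in $\lambda_1,\dots,\lambda_{i+1}$. So $A^{hq}$ is a combination of $I,A^h,\dots,A^{h(n-1)}$ whose coefficients have absolute sum at most $\sum_{i<n}2^i\binom qi$.

The quantity $\phi_q=(\sum_{j<h}f_{qh+j}^2)^{1/2}$ is a fixed seminorm of $(A^\top)^{hq}y$, and $\phi_q\le1$ for $q<n$. Let $Q=\lceil J/h\rceil$, so that $n\le Q\le2J/h$. Then

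$$\sum_{q<Q}\phi_q\le\sum_{i=1}^n2^{i-1}\binom Qi\le(2eQ/n)^n\le(11J/\ell)^n.$$

This proves (4). Apply the Cauchy–Schwarz inequality directly if $J\le\ell$, and on each block of length $h$ otherwise. For all $J$, this gives

$$\sum_{j<J}f_j\le\sqrt J+\sqrt\ell\,(11J/\ell)^n. \tag{6}$$

If $\tau=\infty$, then (5) follows with $J=N$.

Otherwise let $h'=\lceil\tau\ln(3n)\rceil\le3n\tau$. The eigenvalues of $A^{h'}$ have modulus at most $1/(3n)$. Hence the non-leading coefficients $a_i$ of its characteristic polynomial satisfy

$$\sum_{i<n}|a_i|\le\Big(1+\frac1{3n}\Big)^n-1<\frac12.$$

By Cayley–Hamilton, $f_{j+nh'}\le\sum_{i<n}|a_i|f_{j+ih'}$. The series $\sum_jf_j$ converges, so summing over $j$ gives $\sum_jf_j\le2\sum_{j<nh'}f_j$. Now (5) follows from (6) with $J=\min\{N,nh'\}\le3n^2\bar N$. ∎

Next we bound $\mathcal N$. The order in $T$ is familiar from set-membership identification. We need it in a Gramian norm and with constants independent of the system, so we give a full proof.

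Let $\ell=n\max\{1,\lfloor L/(2nb)\rfloor\}$ in setting (S), and $\ell=N$ in setting (G). In both settings $\ell\le L/2$, and in (S) also $\ell\ge L/(4b)$. Define

$$\Gamma=\operatorname{diag}\Big(\sum_{j<\ell}A^jFF^\top(A^\top)^j,\ \Sigma_u\Big)\succ0,\qquad\zeta_t=\Gamma^{-1/2}z_t.$$

For a unit vector $v\in\mathbb R^d$, split $\Gamma^{-1/2}v=(y,y')$ and form $f_j$ from $y$. Then

$$\sum_{j<\ell}f_j^2+\|\Sigma_u^{1/2}y'\|^2=1. \tag{7}$$

**Lemma 2.** *Let Assumption 1 hold in setting (S) or (G), and let $T\ge\max\{4nb,\,8b/(p\kappa)\}$. Put $\mu=8b/(pT)$ and $r=4(\mu/\kappa)^{1/\alpha}$. With probability at least $1-\delta$, all the sets*

$$\mathcal S_a=\{v\in\mathbb R^d:\ |a^\top w_t+v^\top\zeta_t|\le1\text{ for all }t\},\qquad a\in\mathcal A,$$

*lie in the ball of radius $\sqrt d\,r$ about the origin.*

**Proof.** *Step 1: excitation.* Fix a unit vector $v$ and times $k\ge k_0+\ell$ in one trajectory. Condition on everything drawn before $u(k_0)$ and $w(k_0)$. Then $Y=v^\top\zeta(k)$ is a constant plus a sum $Y_0$ of independent centered terms, and $\mathbb EY_0^2\ge1$ by (7).

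Each term is bounded by $\sigma$ times its standard deviation, and $\sigma^2\ge3$. Therefore $\mathbb EY_0^4\le\sigma^2(\mathbb EY_0^2)^2$, and so $\mathbb EY^4\le8\sigma^2(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives, conditionally,

$$\mathbb P\big(|v^\top\zeta(k)|\ge1/2\big)\ge\frac9{128\sigma^2}\ge p. \tag{8}$$

*Step 2: boundary visits.* Fix a unit vector $v$ and $a\in\mathcal A$. Below, certain indices with $|v^\top\zeta_t|\ge1/2$ are declared *active*, by a rule that depends only on $t$ and $\zeta_t$. An active index is a *hit* if

$$\operatorname{sign}(v^\top\zeta_t)\,a^\top w_t>1-r/4.$$

The vector $w_t$ is independent of $z_t$ and of all earlier samples. So an active index is a hit with conditional probability at least $\kappa(r/4)^\alpha=\mu$. Let $n_{\rm act}$ be the number of active indices. Since $(1-\mu)e^\mu\le1$, successive conditioning gives, for every $n_0>0$,

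$$\mathbb E\big[\mathbf 1\{\text{no hit}\}\,e^{\mu\min\{n_{\rm act},n_0\}}\big]\le1. \tag{9}$$

*Step 3: setting (S).* Cut each trajectory into blocks of length $2\ell$ and discard the remainder. The number of blocks is $n_b=K\lfloor L/(2\ell)\rfloor\ge T/(4\ell)$. Also $n_b\ge b$: if $L\ge2nb$, each trajectory has at least $b$ blocks, and otherwise $\ell=n$ and $T\ge4nb$.

Fix a unit vector $v$. Let $Y_i\in[0,1]$ be the fraction of indices in the second half of block $i$ with $|v^\top\zeta_t|\ge1/2$. By (8) and convexity,

$$\mathbb E[e^{-Y_i}\mid\text{past}]\le1-(1-e^{-1})p\le e^{-5p/8}.$$

Hence $\mathbb P(\sum_iY_i\le pn_b/2)\le e^{-pb/8}$. Outside this event, at least $pT/8$ indices satisfy $|v^\top\zeta_t|\ge1/2$.

By (4) with $J=L$, every unit vector $v$ satisfies

$$\mathbb E(v^\top\zeta(k))^2\le\sigma^2f_k^2+\sum_{j<k}f_j^2+1\le2\sigma^2(44b)^{2n}.$$

Put $\Lambda=40\sigma^2(44b)^n\sqrt{d/\delta}$. The expected number of indices with $\|\zeta_t\|>\Lambda$ is at most $T\delta/(800\sigma^2)$. By Markov's inequality, this number exceeds $pT/16$ with probability at most $\delta/3$.

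Call $t$ active for $v$ if $|v^\top\zeta_t|\ge1/2$ and $\|\zeta_t\|\le\Lambda$. Take a $1/(4\Lambda)$-net of the unit sphere with at most $(9\Lambda)^d$ points. Apply (9) with $n_0=pT/16$, so that $\mu n_0=b/2$. Every pair of a net point and a facet normal then has a hit, except with probability at most

$$\delta/3+(9\Lambda)^d\big(e^{-pb/8}+2^{\gamma+1}e^{-b/2}\big).$$

This is at most $\delta$ for large $c_0$. Indeed, $pb/8\ge c_0D^3/128$, whereas $\ln\big((9\Lambda)^d2^{\gamma+3}/\delta\big)=O(D^2\ln(bD))$.

Suppose now that some $\mathcal S_a$ contains a point of norm at least $r$. It is convex and contains $0$, so it contains $rv_1$ for a unit vector $v_1$. Let $v$ be the nearest net point, and let $t$ be a hit for $(v,a)$. Then

$$\operatorname{sign}(v^\top\zeta_t)\,(a^\top w_t+rv_1^\top\zeta_t)>1-\frac r4+r\Big(\frac12-\frac14\Big)=1,$$

which contradicts $rv_1\in\mathcal S_a$.

*Step 4: setting (G).* Fix $v$, $a$ and one trajectory. Call a time $k$ of this trajectory active if $k\ge\ell$ and $|v^\top\zeta(k)|\ge1/2$. By (8), the active fraction of $\{\ell,\dots,L-1\}$ has mean at least $p$. So with probability at least $p/2$ there are at least $n_0=pL/4$ active times.

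Let $q$ be the probability of a hit in this trajectory. Then (9) implies

$$1\ge1-q+(e^{\mu n_0}-1)(p/2-q).$$

Put $K'=\lfloor K/b\rfloor$. Since $\mu n_0=2b/K\ge1/K'$, we obtain

$$q\ge\frac p2\big(1-e^{-1/K'}\big)\ge\frac p{4K'}.$$

A hit excludes $sv$ from $\mathcal S_a$ for every $s\ge r$. Form $b$ disjoint groups of $K'$ trajectories, and let $\mathcal S_a^{(i)}$ be defined by the constraints of group $i$ alone. These sets are independent. Each contains a given vector of norm at least $r$ with probability at most $e^{-p/4}$.

Let $\mathcal P$ be one of the $2d$ half-spaces $\{v:\pm e_j^\top v\ge r\}$. Suppose that $\mathcal P\cap\bigcap_i\mathcal S_a^{(i)}$ is nonempty, and let $v_*$ be its point of least norm. Apply Helly's theorem to the sets $\mathcal S_a^{(i)}$ and $\mathcal P\cap\{\|v\|<\|v_*\|\}$. It gives a set $I$ of $d$ groups such that $v_*$ is the unique point of least norm in $\mathcal P\cap\bigcap_{i\in I}\mathcal S_a^{(i)}$.

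For fixed $I$, this point is independent of the other $b-d$ groups and has norm at least $r$. A union bound shows that some $\mathcal S_a$ meets some $\mathcal P$ with probability at most

$$2^{\gamma+1}\cdot2d\cdot b^d\,e^{-p(b-d)/4},$$

which is again at most $\delta$ for large $c_0$. Otherwise every $\mathcal S_a$ lies in $[-r,r]^d$. ∎

**Theorem 2.** *Let Assumption 1 hold. There is a number $C\ge1$, bounded by a universal polynomial in $D$, with the following property. Put*

$$\varepsilon=\frac{C}{T^{1/\alpha}}\Big[\sqrt{\bar N}+\sqrt L\Big(\frac{C\bar N}L\Big)^{n}\Big]\ \text{ in setting (S)},\qquad\varepsilon=\frac{C\sqrt N}{T^{1/\alpha}}\ \text{ in setting (G)}.$$

*If $\varepsilon\le1$, then with probability at least $1-\delta$ the matrix $Z$ has full row rank and, for every choice of $\hat M\in\mathcal N$, we have $\rho_k\le\varepsilon/2$ for all $k<N$. Consequently*

$$\mathcal R_k\subseteq\hat{\mathcal R}_k\subseteq\mathcal R_k^\varepsilon\qquad\text{for all }k\le N.$$

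**Proof.** The condition $\varepsilon\le1$ implies $T\ge C$, so Lemma 2 applies once $C\ge\max\{4nb,8b/(p\kappa)\}$. We work on its event. Since the sets $\mathcal S_a$ are bounded, $Z$ has full row rank.

If $M\in\mathcal N$, then $w_t+(M_\star-M)z_t\in\mathcal W$ for all $t$. Thus $\Gamma^{1/2}(M_\star-M)^\top a\in\mathcal S_a$ for all $a\in\mathcal A$, which gives

$$(M_\star-M)z\in\sqrt d\,r\,\|\Gamma^{-1/2}z\|\,\mathcal W\qquad\text{for all }z.$$

The same holds for $\hat M$. Since $G^\dagger G$ is an orthogonal projection, $\|G^\dagger w\|_\infty\le\sqrt\gamma$ on $\mathcal W$. Hence $\nu(z)\le2\sqrt{\gamma d}\,r\|\Gamma^{-1/2}z\|_1$. Summing over the center and the generators of a zonotope $\mathcal Y$ yields

$$\nu(\mathcal Y)\le2\sqrt{\gamma d}\;r\sum_{i=1}^d\max_{z\in\mathcal Y}|e_i^\top\Gamma^{-1/2}z|. \tag{10}$$

We now use induction on $k<N$. If $\rho_j\le\varepsilon/2\le1/2$ for all $j<k$, then $\hat{\mathcal R}_k\subseteq\mathcal R_k^1$ by Theorem 1. For a unit vector $v$ and $z\in\mathcal R_k^1\times\mathcal U_k$, Assumption 1 and (7) give

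$$|v^\top\Gamma^{-1/2}z|\le\sigma f_k+3\sigma\sum_{j<k}f_j+\sigma\le\sigma(1+3\Phi),$$

where $\Phi$ is any bound on $\sum_{j<N}f_j$ that is valid under (7).

In setting (G), Cauchy–Schwarz allows $\Phi=\sqrt N$. In setting (S), inequality (5) and $L/(4b)\le\ell\le L$ allow

$$\Phi=4n\sqrt{\bar N}+2\sqrt L\,(132n^2b\bar N/L)^n.$$

Since $\alpha\ge1$, we have $r\le32b\,T^{-1/\alpha}/(p\kappa)$. By (10),

$$\rho_k\le\frac{64\,d^{3/2}\sqrt\gamma\,\sigma b}{p\kappa}\,T^{-1/\alpha}(1+3\Phi).$$

This is at most $\varepsilon/2$ for a suitable $C$ polynomial in $D$, which completes the induction. Theorem 1 gives the inclusions. ∎

**Remark 2.** Theorem 2 needs no bound on $\|A\|$, $\|B\|$ or the conditioning of an eigenbasis, and $(A,B)$ need not be controllable. The failure probability concerns only tightness, and the user can detect a failure from the computed $\rho_k$.

## 5 Lower Bounds for Guaranteed Methods

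The following bounds hold for any set representation and any amount of computation.

**Assumption 2.** Assumption 1 holds with $\mathcal X_0=\{0\}$. Every $\mathcal U_k$ equals a zonotope $\mathcal U$ that is centered at the origin and contains the support of the input law. Moreover, $\mathbb P(w\notin(1-s)\mathcal W)\le s^\alpha/\kappa$ for $0<s\le1$.

The last condition says that $\alpha$ is the true boundary exponent. Uniform noise satisfies it with $\alpha=1$ and any $\kappa\le1/n$. Put $\eta=(\kappa/T)^{1/\alpha}$.

**Lemma 3.** *Under Assumption 2, there is $c_1\in(0,1]$, depending only on $\alpha$, with the following property. Let $\bar w\in\mathcal W$ and $v\in\mathbb R^d$. Suppose that each $v^\top z_t$ is a sum of independent centered variables, bounded in absolute value by numbers whose squares sum to at most $(c_1\eta)^2$. Then $M_\star+\bar wv^\top\in\mathcal N$ with probability at least $3/4$.*

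**Proof.** The residual of this model is $w_t-\bar w\,v^\top z_t$. It lies in $\mathcal W$ if $|v^\top z_t|\le1$ and $w_t\in(1-|v^\top z_t|)\mathcal W$. Given $z_t$, it therefore leaves $\mathcal W$ with probability at most $|v^\top z_t|^\alpha/\kappa$. Integrating Hoeffding's inequality gives $\mathbb E|v^\top z_t|^\alpha\le C_\alpha(c_1\eta)^\alpha$, where $C_\alpha$ depends only on $\alpha$. A union bound over $t$ gives failure probability at most $C_\alpha c_1^\alpha$, which is at most $1/4$ for small $c_1$. ∎

**Theorem 3.** *Under Assumption 2, there is $c\in(0,1]$, depending only on $\alpha$, such that each bound below holds with probability at least $3/4$ for every guaranteed method.*

*(a) For every system with $\operatorname{spr}(A)=1-1/\tau$, where $\tau$ is finite and $1\le\tau\le N$,*
$$\operatorname{con}_N\ge c\min\{1,\eta\sqrt\tau\}.$$

*(b) For every finite $\tau$ with $4n\le\tau\le N$, there is a system with $\operatorname{spr}(A)=1-1/\tau$ for which*
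$$\operatorname{con}_N\ge c\,\eta\sqrt L\,\big(\tau/(4nL)\big)^n.$$

*(c) If $n\ge2$ and $2\le N<\infty$, there is a system with $\operatorname{spr}(A)=2$ for which $\operatorname{con}_N\ge c\,\eta\,2^{N-L}$.*

**Proof.** In each case we construct a model $M'$ covered by Lemma 3. When $M'\in\mathcal N$, a guaranteed method has $\mathcal R_k(M')\subseteq\hat{\mathcal R}_k$. It thus suffices to bound from below every $\varepsilon$ with $\mathcal R_k(M')\subseteq\mathcal R_k^\varepsilon$, for one $k\le N$.

*Part (a) for $\tau<4$.* Choose $a\in\mathcal A$ and $\bar w\in\mathcal W$ with $a^\top\bar w=1$. Let $\bar u$ be a boundary point of $\mathcal U$ that maximizes $a^\top Bu$. Since $\mathcal U$ is symmetric and full-dimensional, there is $y'$ with $y'^\top\bar u=1=\max_{\mathcal U}|y'^\top u|$. Lemma 3 covers $B'=B+c_1\eta\,\bar wy'^\top$. This change raises the support value of $\mathcal R_1$ in direction $a$ by at least $c_1\eta$, while inflating the noise raises it by $\varepsilon$. Hence $\varepsilon\ge c_1\eta\ge c_1\eta\sqrt\tau/2$.

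*Part (a) for $\tau\ge4$.* Put $k=\lfloor\tau\rfloor$ and $\lambda=1-1/\tau$, so that $e^{-1}\le\lambda^j\le1$ for $j<k$. The real and imaginary parts of a dominant left eigenvector give a nonzero linear map $\Pi:\mathbb R^n\to\mathbb R^2$ with $\Pi A=\lambda O\Pi$, where $O$ is a rotation.

Scale $\Pi$ so that $\max_{\mathcal W}\|\Pi w\|=1$. Let $\bar w$ attain this maximum, and put $\beta=\Pi\bar w$. Let $g$ range over the nonzero images under $\Pi$ of the generators of $\mathcal W+B\mathcal U$, and let $V=\sum_g\|g\|\ge1$.

For a unit vector $y\in\mathbb R^2$ and a small absolute constant $c_2$, define

$$A'=A+s\,\bar wy^\top\Pi A,\qquad s=\frac1V\min\Big\{\frac{c_1\eta}{\sqrt\tau},\frac{c_2}k\Big\}.$$

The independent terms of $s\,y^\top\Pi Ax(t)$ are bounded by $s\lambda^jV$, and these squares sum to at most $s^2V^2\tau$. So Lemma 3 covers $M'=[A'\ B]$.

We have $\Pi A'=\tilde A\Pi$ with $\tilde A=\lambda(I+s\beta y^\top)O$. For $j<k$, expanding the power gives

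$$\tilde A^jg=\lambda^j\Big(O^jg+s\sum_{i=1}^j(y^\top O^ig)\,O^{j-i}\beta+r_{j,g}\Big),\qquad\|r_{j,g}\|\le(js)^2\|g\|. \tag{11}$$

Compare support functions in $\Pi\mathcal R_k(M')\subseteq\Pi\mathcal R_k^\varepsilon$. For every unit vector $\xi\in\mathbb R^2$,

$$\sum_{j<k}\sum_g\Big(|\xi^\top\tilde A^jg|-\lambda^j|\xi^\top O^jg|\Big)\le\varepsilon k. \tag{12}$$

Replacing $O$ by $-O$ leaves (12) unchanged. After reflecting the plane if necessary, we may therefore assume that $O$ rotates by $\theta\in[0,\pi/2]$.

Suppose first that $k\theta\le1/10$. The two unit vectors at angle $\pi/4$ from $\beta$ are orthogonal. So one of them, which we take as $y$, satisfies $\sum_g|y^\top g|\ge V/2$. Set $\xi=y$.

For $i,j<k$ we have $\|O^i-O^j\|\le1/10$. Hence $\sum_g|y^\top O^jg|\ge0.4V$. Also, each product $(y^\top O^ig)(y^\top O^{j-i}\beta)$ is within $0.2\|g\|$ of $2^{-1/2}y^\top O^jg$. By (11), the $j$th term of (12) is at least

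$$\lambda^jjsV\big(0.4/\sqrt2-0.2-js\big)\ge e^{-1}jsV(0.08-c_2).$$

Suppose next that $k\theta>1/10$. Take $y=\beta$ and average (12) over the unit circle. This gives

$$\frac2\pi\sum_{j<k}\sum_g\big(\|\tilde A^jg\|-\lambda^j\|g\|\big)\le\varepsilon k.$$

All terms are nonnegative, because $I+s\beta\beta^\top$ does not decrease norms. Let $\varphi_g$ be the angle from $\beta$ to $g$. Projecting (11) onto the direction of $O^jg$ gives

$$\|\tilde A^jg\|-\lambda^j\|g\|\ge\lambda^j\|g\|\Big(s\sum_{i=1}^j\cos^2(\varphi_g+i\theta)-(js)^2\Big).$$

For $j\ge k/2$, the integer $l=\lceil1/(80\theta)\rceil$ satisfies $l\le j/2$ and $1/80\le l\theta\le\pi/2$. Moreover, $\cos^2x+\cos^2(x+l\theta)\ge1-\cos(l\theta)$ for all $x$. Summing over the pairs $(i,i+l)$ counts each index at most twice. The sum of squared cosines is therefore at least $c_3j$, where $c_3=(1-\cos(1/80))/4$.

Choose $c_2=c_3/2$. In both cases, summing over $j$ shows that $\varepsilon k$ is at least an absolute positive multiple of $sVk^2$. The definition of $s$ now gives (a).

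*Part (b).* Conservatism is invariant under linear changes of state coordinates. Take $a\in\mathcal A$ and $\bar w\in\mathcal W$ with $a^\top\bar w=1$. Use $a^\top x$ as the last coordinate, and small multiples of independent functionals vanishing at $\bar w$ as the others. For any prescribed $\omega\in(0,1]$, this achieves

$$e_n\in\mathcal W\subseteq[-\omega,\omega]^{n-1}\times[-1,1].$$

Let $k$ and $\lambda$ be as above, and let $S$ be the matrix with ones on its superdiagonal. Put

$$B=0,\qquad A=\lambda I+S,\qquad A'=A+se_ne_1^\top,\qquad s=c_1\eta L^{1/2-n}.$$

For $j<L$ and $w\in\mathcal W$, we have $|e_1^\top A^jw|\le\sum_{i<n}\binom ji\le L^{n-1}$. So Lemma 3 covers $M'=[A'\ 0]$ for every $\omega$.

All entries of $A'$ are nonnegative, and $(S+se_ne_1^\top)^n=sI$. The binomial theorem gives

$$(A^j)_{1n}=\binom j{n-1}\lambda^{j-n+1},\qquad(A'^j)_{1n}\ge(A^j)_{1n}+s\binom j{2n-1}\lambda^{j-2n+1}.$$

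As $\omega\to0$, the support values of $\mathcal R_k$ and $\mathcal R_k(M')$ in direction $e_1$ tend to the sums of these entries over $j<k$. The first limit is positive and at most $\binom kn$. The second exceeds it by at least $se^{-1}\binom k{2n}$. Furthermore,

$$\binom k{2n}\Big/\binom kn\ge\Big(\frac{k-2n+1}{2n}\Big)^n\ge\Big(\frac\tau{4n}\Big)^n.$$

Here $\mathcal R_k^\varepsilon=(1+\varepsilon)\mathcal R_k$. Fixing a sufficiently small $\omega$, we obtain $\varepsilon\ge(s/3)(\tau/(4n))^n$, which is (b).

*Part (c).* Use the same coordinates, with the first rescaled so that $\max_{\mathcal W}|e_1^\top w|=1$. Put $B=0$, $A=2e_1e_1^\top$ and $A'=A+se_ne_1^\top$ with $s=c_1\eta2^{-L}$. Lemma 3 applies because $\sum_{j<L}4^j\le4^L$. Under $A'$, the last coordinate at time $N$ can equal $1+s(2^{N-1}-1)$. On $\mathcal R_N^\varepsilon$ it is at most $1+\varepsilon$. This proves (c). ∎

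**Remark 3.** Part (b) does not depend on systems of large norm. For $\mathcal W=[-1,1]^n$, keep the original coordinates, so that $\|A\|\le2$. The support value of $\mathcal R_k$ is then at most $\sum_{i=1}^n\binom ki\le n\binom kn$. The lower bound on its increase is unchanged, so only a factor $n$ is lost.

## 6 Evaluation

We compare the bounds analytically, under Assumption 2 and with $\delta\le1/2$. Apply Theorem 3 with $\bar N$ in place of $\tau$. It shows that some system in setting (S) forces

$$\operatorname{con}_N\ge\frac c2\min\Big\{1,\ \Big(\frac\kappa T\Big)^{1/\alpha}\Big[\sqrt{\bar N}+\sqrt L\Big(\frac{\bar N}{4nL}\Big)^n\Big]\Big\}$$

with probability at least $3/4$. If $\bar N<4n$, the second summand in the bracket is at most one, and part (a) suffices.

For fixed $D$ and $\alpha$, and in the range of small errors, this has the same order as Theorem 2 jointly in $K$, $L$, $N$ and $\tau$. In setting (G), Theorem 3(a) with $\tau=N$ matches Theorem 2. Theorem 3(c) shows that, for unstable systems with $n\ge2$, bounded conservatism cannot in general be kept beyond $N=L+O(\log T)$.

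In terms of the number of samples, the gaps are only polynomial in $D$. Say that a method *achieves* $\varepsilon$ if $\operatorname{con}_N\le\varepsilon$ with probability at least $1-\delta$.

**Corollary 1.** *Let Assumption 2 hold with $\alpha=1$, and let $\delta\le1/2$ and $0<\varepsilon<c$. Up to factors polynomial in $D$, the following numbers of transitions suffice for (3) to achieve $\varepsilon$ and are necessary for every guaranteed method.*

*(i) For each stable system with $\operatorname{spr}(A)=1-1/\tau$, provided that $L\ge C\tau$ and $\tau\le N\le\infty$:*
$$T=\frac{\sqrt\tau}{\varepsilon}.$$

*(ii) For one trajectory and finite $N$, in the worst case over all systems with $\operatorname{spr}(A)\le1$:*
$$T=\frac{\sqrt N}\varepsilon+\Big(\frac{N^n}\varepsilon\Big)^{2/(2n+1)}.$$

**Proof.** (i) Since $L\ge C\tau$, we have $\sqrt L(C\tau/L)^n\le\sqrt{C\tau}$. By Theorem 2, $T\ge2C^{3/2}\sqrt\tau/\varepsilon$ suffices. By Theorem 3(a), $T\ge c\kappa\sqrt\tau/\varepsilon$ is necessary.

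(ii) Here $L=T$. By Theorem 2, $2C^2$ times the displayed number suffices. Theorem 3(a) with $\tau=N$ requires $T\ge c\kappa\sqrt N/\varepsilon$. If $N\ge4n$, Theorem 3(b) requires

$$T\ge\frac{c\kappa}{4n}\Big(\frac{N^n}\varepsilon\Big)^{2/(2n+1)}.$$

If $N<4n$, the second summand is at most $4n$ times the first. ∎

Part (i) says that, up to these factors, the data needed for a stable system depend on the system only through its spectral radius. Part (ii) shows that, for fixed $\varepsilon$ and $D$, the longest horizon that one trajectory certifies in the worst case has order $T^{1+1/(2n)}$. In the same setting with $m<n$, Proposition 1 shows that (2) achieves no $\varepsilon<1$ for any $T$.

## 7 Conclusion

The containment guarantee of the matrix zonotope method can be kept, under unchanged hypotheses, by a recursion that also certifies its tightness. Under Assumptions 1 and 2, in settings (S) and (G) and for small errors, its conservatism has the optimal worst-case order in the number of trajectories, their length and the horizon.

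We have not determined the sharp dependence on the dimension. The rates require a full-dimensional noise bound whose facets the noise approaches. They also leave open unstable systems with few trajectories or with $L/2<N\le L+O(\log T)$. The Lipschitz nonlinear case is not addressed here.
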